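# LOWER BOUNDS FOR THE STABLE SET PROBLEM IN NEARLY PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

We prove two limits on extending the algorithms of Grötschel, Lovász and Schrijver beyond perfect graphs. First, fix a computable nondecreasing function $g$, and consider the graphs in which every induced subgraph $H$ can be made perfect by deleting at most $g(\alpha(H))$ cliques. If $g$ is bounded, their weighted stable set problem is polynomial. If $g$ is unbounded, their stability number cannot be computed in polynomial time unless $FPT=W[1]$, even when the graphs are also circular-perfect. Second, fix $0<\varepsilon\le 1/3$, and consider the graphs in which every induced subgraph can be made bipartite by deleting an $\varepsilon$-fraction of its vertices. The number $\vartheta$ estimates the stability number of each induced subgraph within a factor $1+3\varepsilon$. Nevertheless, unless $NP\subseteq BPP$, the weighted stability number of such a graph on $n$ vertices cannot be estimated in polynomial time within $(\log n)^{1-\eta}$ for any fixed $\eta>0$. A factor $O(\log n)$ can be achieved.

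## 1. Introduction and notation

Grötschel, Lovász and Schrijver [11] solved the weighted stable set problem for perfect graphs in polynomial time. Their method rests on a number $\vartheta(G)$ which can be computed efficiently to any accuracy, and which lies between the stability number and the clique cover number of every graph. It is informative whenever these two numbers are close, so one may hope that the algorithms tolerate some imperfection. We determine how much they tolerate, for two ways of measuring imperfection.

Sections 2 and 3 concern exact algorithms: a bounded number of exceptional cliques is harmless, while any unbounded allowance leads to a hard problem. Sections 4 to 6 concern the passage from cardinalities to weights. Section 4 constructs certain random relations. Section 5 uses them to simulate an arbitrary graph of small degree by a weighted graph whose induced subgraphs are all almost bipartite. The lower bound for approximation follows in Section 6.

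Graphs are finite and simple, $n$ is the number of vertices of $G$, $[k]=\{1,\dots,k\}$, and $\log$ has base two. As in [11], the letters $\alpha,\omega,\chi,\rho$ stand for the stability, clique, chromatic and clique cover numbers, and a subscript $w$ indicates vertex weights. Thus $\alpha\le\vartheta\le\rho$. We write $N[v]$ for $v$ together with its neighbors. An algorithm for a class of graphs need only be correct on that class. It *estimates* a number $x$ within a factor $f$ if it returns a number between $x/f$ and $x$.

Let $g$ be a nondecreasing function from the nonnegative integers to themselves. We call $G$ *$g$-perfect* if every induced subgraph $H$ has at most $g(\alpha(H))$ cliques whose deletion leaves a perfect graph. Then
$$\alpha(H)\le\vartheta(H)\le\rho(H)\le\alpha(H)+g(\alpha(H)).\tag{1.1}$$

For $0<\varepsilon\le1/3$, we call $G$ *$\varepsilon$-bipartite* if every induced subgraph $H$ has at most $\varepsilon|V(H)|$ vertices whose deletion leaves a bipartite graph. Then $\rho(H)\le\alpha(H)+\varepsilon|V(H)|$ and $|V(H)|\le3\alpha(H)$, so
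$$\alpha(H)\le\vartheta(H)\le\rho(H)\le(1+3\varepsilon)\alpha(H).\tag{1.2}$$

For $p\ge2q$, the *circular clique* $K_{p/q}$ has vertex set $[p]$, with $i$ adjacent to $j$ when $q\le|i-j|\le p-q$. Complete graphs and odd cycles are examples. A graph is *circular-perfect* (Zhu [22]) if each induced subgraph with an edge is homomorphically equivalent to a circular clique, that is, admits homomorphisms to and from it.

The method of [11] has been extended to compute the clique and chromatic numbers of circular-perfect graphs, by Pêcher and Wagler [16], and their circular chromatic number, by Bachoc, Pêcher and Thiéry [2]. We know of no earlier hardness result for their stability number. Sivaraman [19] noted that the stable set problem is $NP$-hard in the larger class where $\chi\le\omega+1$ for all induced subgraphs. Poljak's subdivision argument [17] makes the exact problem $NP$-hard for $\varepsilon$-bipartite graphs, but long subdivisions are easy to handle approximately, with or without weights.

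Our second result is related to work on the Hall ratio, the maximum of $|V(H)|/\alpha(H)$ over all subgraphs $H$. Dvořák, Ossona de Mendez and Wu [6] found graphs of bounded Hall ratio and unbounded fractional chromatic number. Steiner [20] showed that the quotient of these parameters can be $(\log n)^{1-o(1)}$. The recent paper [23] obtains unbounded fractional chromatic number with Hall ratio arbitrarily close to 2. These results separate graph parameters. Theorem (5.2) below gives an approximation-preserving reduction, and hence a bound for all polynomial algorithms.

## 2. A bounded number of exceptional cliques

The algorithm STABLESET of [11, Section 6] may be run on any weighted graph. It either returns a maximum weight stable set or reports that the graph is imperfect; we call the second outcome a *failure*. This gives a simple extension, which we include to show that the next section is sharp. The exceptional cliques need not be known.

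**(2.1) Algorithm.** EXTEND$(G,w,c)$.

(2.1.1) If $c=0$, run STABLESET on $G$ and stop.

(2.1.2) For each vertex $v$, run EXTEND$(G-N[v],w,c-1)$. Let $X$ be the set of vertices $v$ for which a stable set $S_v$ is returned.

(2.1.3) Run STABLESET on $G-X$. If it fails, report failure. Otherwise return the heaviest among its output and the sets $S_v\cup\{v\}$, $v\in X$.

**(2.2) Proposition.** *For fixed bounded $g$, the weighted stable set problem for $g$-perfect graphs is solvable in polynomial time.*

**Proof.** By induction on $c$, any set returned by (2.1) is optimal, since an optimal set either meets $X$ or lies in $G-X$.

Suppose that deleting the cliques $C_1,\dots,C_c$ makes $G$ perfect. If $v\in C_i$, then $C_i\subseteq N[v]$, so $c-1$ cliques suffice for $G-N[v]$. By induction $v\in X$. Hence $G-X$ is perfect and the algorithm does not fail. It makes $O(n^c)$ calls of STABLESET, and we take $c=\max g$. □

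## 3. Unbounded imperfection and circular-perfect graphs

We start from the problem of deciding whether a graph $F$ on $[h]$ has a clique of size $k\ge2$. We may assume that $F$ has an edge. Introduce a variable $x_i\in[h]$ for each $i\in[k]$. For each $i<j$, introduce a variable ranging over the ordered pairs $(p,q)$ of adjacent vertices of $F$, and require
$$p\le x_i,\qquad x_i\le p,\qquad q\le x_j,\qquad x_j\le q .$$
This system is solvable exactly when $F$ has a $k$-clique. It has $m=k+\binom k2$ variables and $r=4\binom k2$ inequalities. Each inequality has the form $b(y)\le a(x)$, where $x,y$ are different variables and the functions $a,b$ take values in $[h]$.

Passing inequalities along chains of ordered sets is a familiar device in parameterized reductions; cf. [3], [10]. We choose the chains so that they fold onto paths, and we give them geometrically increasing lengths.

**(3.1) Construction.** Let $\lambda\ge m$ be an integer. For each variable, $G$ has a *variable clique* whose vertices are its possible values. For the $e$-th inequality $b(y)\le a(x)$, where $e\in[r]$, it has a *wire* consisting of $L_e=2^e\lambda$ *layers*. Layer $t$ is the stable set $\{(t,i):i\in[h]\}$. The wire contributes the following edges:

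- $(t,i)$ is adjacent to $(t+1,j)$ when $i+j>h$;
- the value $x$ is adjacent to $(1,i)$ when $i>a(x)$;
- the value $y$ is adjacent to $(L_e,i)$ when $i>h-b(y)$.

The variable cliques and wires are pairwise disjoint, and there are no other edges.

**(3.2) Lemma.** *$F$ has a $k$-clique if and only if $\alpha(G)=m+\frac h2\sum_eL_e$.*

**Proof.** Let a stable set contain $s_t$ vertices of layer $t$ of a wire of length $L$. Comparing the largest indices used in consecutive layers gives $s_t+s_{t+1}\le h$. So the stated number is an upper bound for $\alpha(G)$.

A stable set attaining this bound selects one value of every variable, and has $s_t+s_{t+1}=h$ for all odd $t$ in every wire. The selected values then satisfy
$$b(y)\le h-s_L=s_{L-1}\le s_{L-3}\le\dots\le s_1\le a(x).$$

Conversely, take the values of a solution. In each wire add the first $a(x)$ vertices of every odd layer and the first $h-a(x)$ vertices of every even layer. The resulting set is stable and attains the bound. □

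**(3.3) Lemma.** *Let $H$ be a nonempty induced subgraph of $G$.*

(a) *If $H$ misses a layer of every wire, then $H$ is perfect.*

(b) *$H$ is homomorphically equivalent to a complete graph or an odd cycle.*

*In particular, $G$ is circular-perfect.*

**Proof.** In each layer, map all vertices of $H$ to the one of largest index, and fix the vertices of the variable cliques. Increasing an index preserves adjacency, so this is a homomorphism onto an induced subgraph $H'$ of $H$. Thus $H$ and $H'$ are homomorphically equivalent, and have the same $\chi$ and $\omega$. In $H'$ each wire is a disjoint union of paths. Call the vertices in the first and last layers *ports*.

Color the variable cliques of $H'$ with $\omega=\omega(H')$ colors. Ports are pairwise nonadjacent, and each has at most $\omega-1$ neighbors in the variable cliques. So the coloring extends to the ports. All other vertices have degree at most two.

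(a) Here each path of a wire contains at most one port, and that port is an end of the path. The coloring extends along the path, so $\chi(H)=\omega(H)$. The hypothesis passes to induced subgraphs, and therefore $H$ is perfect.

(b) If $\omega\ge3$, the coloring extends greedily to $H'$, which is then equivalent to $K_\omega$. The assertion is also clear if $H'$ is bipartite. Assume that $H'$ is triangle-free and not bipartite. Each variable clique of $H'$ now has at most two vertices, and each port has at most one neighbor in these cliques. Consequently a wire contributes either pendant and isolated paths, or a single path with $L_e+1$ edges joining two vertices of variable cliques.

Let $H_e$ be the subgraph of $H'$ induced by the variable cliques and the first $e$ wires. Take the least $e$ for which $H_e$ is not bipartite; clearly $e\ge1$. Wire $e$ then joins two vertices $u,v$ in the same component of the bipartite graph $H_{e-1}$. Measure distances in $H_{e-1}$. The wire and a shortest $u$–$v$ path form a cycle of odd length
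$$q=\operatorname{dist}(u,v)+L_e+1 .$$

We construct a homomorphism from $H'$ to the cycle $C_q$ on the residues modulo $q$. On the component of $u$ in $H_{e-1}$, use $z\mapsto\operatorname{dist}(u,z) \bmod q$. This preserves edges because the component is bipartite. Map the other components to an edge. Along wire $e$, from $v$ to $u$, increase the residue by one at each step.

For the later wires, observe that
$$q\le|V(H_e)|\le2m+\sum_{f\le e}2^f\lambda\le2^{e+1}\lambda .$$
Each later wire that joins two vertices therefore has more than $q$ edges. Any two vertices of $C_q$ are joined by walks of every length at least $q$, so the homomorphism extends over these wires. It also extends over pendant and isolated paths. Since $H'$ contains a cycle of length $q$, it is equivalent to $C_q$. □

**(3.4) Theorem.** (a) *Let $g$ be computable, nondecreasing and unbounded. Unless $FPT=W[1]$, no polynomial algorithm computes the stability number of the graphs that are both $g$-perfect and circular-perfect.*

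(b) *Under the exponential time hypothesis, the stability number of circular-perfect graphs cannot be computed in time $n^{o(\sqrt{\log n})}$.*

**Proof.** (a) Compute $\lambda\ge m$ with $g(\lambda)\ge m$, and apply (3.1). Let $H$ be an induced subgraph of $G$. If $H$ is imperfect, then by (3.3)(a) it meets every layer of some wire. The odd layers of this wire show that $\alpha(H)\ge\lambda$. Deleting the $m\le g(\alpha(H))$ variable cliques leaves a bipartite graph. Thus $G$ is $g$-perfect, and it is circular-perfect by (3.3).

The construction takes time $f(k)h^{O(1)}$ for a computable function $f$. By (3.2), a polynomial algorithm would make the $W[1]$-complete $k$-clique problem fixed-parameter tractable.

(b) The hypothesis implies that 3-colorability of graphs on $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [12]. Split such a graph into $k=\lceil\nu^{1/3}\rceil$ nearly equal groups. Let the vertices of $F$ be the proper 3-colorings of single groups. Two are adjacent if they concern different groups and their union is proper. Then $k$-cliques of $F$ correspond to 3-colorings of the whole graph. With $\lambda=m$, Construction (3.1) gives $\log n=O(k^2+\nu/k)=O(\nu^{2/3})$. Hence $n^{o(\sqrt{\log n})}=2^{o(\nu)}$. □

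## 4. Sparse relations between nearly opposite words

From now on $k$ is a large integer, and
$$\ell=\lceil\log k\rceil,\qquad p=\ell^{-2},\qquad d=\ell^7,\qquad \Omega=\{-1,1\}^d,\qquad R=|\Omega|=2^d .$$
A word in $\Omega^t$ consists of $t$ *blocks*. Two words are *nearly opposite* if, in every block, they agree in at most $2pd$ positions. The density of a set of words is denoted by $\mu$.

Choose $x\in\Omega^t$ uniformly, and obtain $y$ from $-x$ by changing each sign independently with probability $p$. The hypercontractive inequality [15, Section 10.1] and its reverse form [14] give, for all $A,B\subseteq\Omega^t$,
$$\big(\mu(A)\mu(B)\big)^{1/(2p)}\ \le\ \Pr[x\in A,\ y\in B]\ \le\ \big(\mu(A)\mu(B)\big)^{1/(2-2p)}.\tag{4.1}$$

**(4.2) Lemma.** *In time polynomial in $R^{k}$ one can sample relations $\Gamma_i\subseteq\Omega^{2i-1}\times\Omega^{2i-1}$, $i\in[k]$, which all have the following properties with probability tending to 1 as $k\to\infty$.*

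(a) *Every pair in $\Gamma_i$ is nearly opposite.*

(b) *If $\mu(A),\mu(B)\ge k^{-3}$, then $\Gamma_i$ meets $A\times B$.*

(c) *If $\mu(U)\le R^{-1/2}$, then $|\Gamma_i\cap(U\times U)|\le k^2|U|$.*

**Proof.** Put $X=\Omega^{2i-1}$, and let $P(x,y)$ be the conditional probability of $y$ given $x$ in the experiment above. Include each nearly opposite pair in $\Gamma_i$ independently with probability $2^{\ell^4}P(x,y)$. This is at most 1, since $P(x,y)\le(1-p)^d\le e^{-\ell^5}$. Property (a) holds by definition.

By Chernoff's bound, the pair in (4.1) fails to be nearly opposite with probability at most $2ke^{-\ell^5/3}$. For $A,B$ as in (b), the expected size of $\Gamma_i\cap(A\times B)$ is therefore at least
$$2^{\ell^4}|X|\big(2^{-3\ell^3}-2ke^{-\ell^5/3}\big)\ge2|X|.$$
So (b) fails with probability at most $4^{|X|}e^{-2|X|}=o(1/k)$.

For $U$ as in (c), the expected size of $\Gamma_i\cap(U\times U)$ is at most
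$$2^{\ell^4}|X|\,\mu(U)^{1+p}\le2^{\ell^4-\ell^5/2}|U|\le|U|.$$
The size exceeds $k^2|U|$ with probability at most $(e/k^2)^{k^2|U|}\le2^{-k^2|U|}$. There are at most $2^{2kdu}$ sets of size $u$, and $d=o(k)$. So (c) fails with probability at most $\sum_{u\ge1}2^{(2kd-k^2)u}=o(1/k)$. Summing over $i$ completes the proof. □

## 5. Simulating a graph by a weighted $\varepsilon$-bipartite graph

The next construction uses parts of rapidly growing sizes, an idea of Pyber, Rödl and Szemerédi [18] which also underlies [6] and [20]. Joining nearly opposite points goes back to Erdős and Hajnal [7]. The Gaussian rounding in the proof is in the manner of Karger, Motwani and Sudan [13].

**(5.1) Construction.** Let $H$ have maximum degree less than $k$, and choose a proper coloring $c:V(H)\to[k]$ greedily. Replace each vertex $v$ by the stable set
$$V_v=\{v\}\times\Omega^{2c(v)},$$
and give each of its elements the weight $1/|V_v|$. For an edge $uv$ of $H$ with $c(u)=i<c(v)$, join $(u,x)$ to $(v,y)$ if
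$$\big((x_1,\dots,x_{2i-1}),(y_1,\dots,y_{2i-1})\big)\in\Gamma_i\quad\text{and}\quad y_{2i}=-x_{2i}.$$
This defines $G$ and $w$.

We have $n\le R^{2k}|V(H)|$. Multiplication by $\max_v|V_v|$ turns the weights into integers between 1 and $n$.

**(5.2) Theorem.** *For every $0<\varepsilon\le 1/3$ there is a $k_0$ with the following property. If $k\ge k_0$ and the relations satisfy (4.2)(a)–(c), then for every $H$ of maximum degree less than $k$:*

(a) $\alpha(H)\le\alpha_w(G)\le(1+1/k)\,\alpha(H)$;

(b) *$G$ is $\varepsilon$-bipartite.*

**Proof.** (a) The sets $V_v$ over a stable set of $H$ form a stable set of $G$, which gives the first inequality.

Let $S$ be stable in $G$, and choose $z\in\Omega^{2k}$ uniformly. Put
$$z^v=(z_1,\dots,z_{2c(v)-1},-z_{2c(v)}),\qquad I=\{v:(v,z^v)\in S\}.$$
Each $z^v$ is uniformly distributed, so $\mathbb E|I|=w(S)$.

Consider an edge $uv$ with $c(u)=i<c(v)$, and condition on $z_{2i}=a$. Let $A$ be the set of $x\in\Omega^{2i-1}$ with $(u,(x,-a))\in S$. Let $B$ be the set of $x\in\Omega^{2i-1}$ such that $(v,y)\in S$ for some word $y$ beginning with $(x,a)$. Since $S$ is stable, $\Gamma_i$ misses $A\times B$. By (4.2)(b), one of these sets has density less than $k^{-3}$. If $u,v\in I$, then $(z_1,\dots,z_{2i-1})\in A\cap B$. Hence $\Pr[u,v\in I]\le k^{-3}$.

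The size of $I$ is at most $\alpha(H)$ plus the number of edges inside $I$. Therefore $w(S)\le\alpha(H)+k^{-3}|E(H)|$. Since $|E(H)|\le k|V(H)|\le k^2\alpha(H)$, part (a) follows.

(b) Let $W\subseteq V(G)$. Put $W_v=W\cap V_v$ and $s_v=|W_v|$, and ignore the vertices $v$ with $s_v=0$. We discard elements of $W$ in three steps. The numbers $s_v$ always denote the original sizes.

*Step 1.* Discard $W_v$ if $v$ has a neighbor $u$ with $s_u>k^2s_v$. Charge this loss to $u$. Each $u$ is charged at most $k\cdot s_u/k^2$, so at most $|W|/k$ elements are lost.

*Step 2.* Choose $\xi$ uniformly in $[1/8,1/4]$. Let $j(v)$ be the least integer $j\ge1$ with $s_v\le R^{2j+\xi}$. Since $s_v\le R^{2c(v)}$, we have $j(v)\le c(v)$. Discard $W_v$ if $s_v$ is within a factor $k^2$ of $R^{2j+\xi}$ for some integer $j$. This has probability at most $32\ell/d$.

Suppose that $uv\in E(H)$ and that $W_u,W_v$ both remain. Their sizes differ by a factor of at most $k^2$, and no threshold $R^{2j+\xi}$ lies between them. Hence $j(u)=j(v)$.

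*Step 3.* Give each remaining vertex $(v,x)$ the *label* $x_{2j(v)}/\sqrt d$, a unit vector in $\mathbb R^d$. Consider the edges between remaining sets $W_u$ and $W_v$, where $c(u)=i<c(v)$ and $j=j(u)=j(v)\le i$.

If $j=i$, the ends of each such edge have exactly opposite labels, by (5.1).

If $j<i$, let $U$ be the set of prefixes of length $2i-1$ of the words occurring in $W_u\cup W_v$. These prefixes determine the labels. We have $|U|\le2R^{2i-2+1/4}$, so $\mu(U)\le R^{-1/2}$. By (4.2)(c), every nonempty subset of $U$ has an element related, in either order, to at most $2k^2$ of its elements. We can therefore order $U$ so that each element is related to at most $2k^2$ earlier ones. Direct each edge between $W_u$ and $W_v$ towards the end with the earlier prefix; the two prefixes differ because they are nearly opposite.

Do this for all edges $uv$ with $j<i$. A vertex may have many out-neighbors, but they carry at most $2k^3$ different labels. If $a$ is its own label and $b$ is one of these, then $\|a+b\|^2\le8p$ by (4.2)(a).

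Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and put $\tau=\ell^{-1/4}$. Discard a vertex with label $a$ if $|\gamma^Ta|\le\tau$, or if $|\gamma^T(a+b)|\ge\tau$ for the label $b$ of some out-neighbor. This has probability at most
$$\tau+4k^3e^{-\tau^2/(16p)}=\ell^{-1/4}+4k^3e^{-\ell^{3/2}/16}.$$

If a surviving edge has labels $a,b$, then $\gamma^Ta$ and $\gamma^Tb$ have opposite signs. For directed edges this follows from $|\gamma^T(a+b)|<|\gamma^Ta|$, where $a$ labels the tail. For the other edges it follows from $b=-a$. So the surviving vertices induce a bipartite graph.

The expected fraction of $W$ discarded in the three steps is at most
$$\frac1k+\frac{32}{\ell^{6}}+\ell^{-1/4}+4k^3e^{-\ell^{3/2}/16}.$$
This bound does not depend on $H$ or $W$, and it tends to zero because $k\le2^\ell$. □

In [11], weights are handled by replacing vertices with nonadjacent copies, an operation which preserves perfection. The theorem shows that this operation is very far from preserving (1.2).

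**(5.3) Corollary.** *For every $0<\varepsilon\le1/3$ there are arbitrarily large weighted $\varepsilon$-bipartite graphs with $\vartheta_w(G)\ge(\log n)^{1-o(1)}\alpha_w(G)$.*

**Proof.** For infinitely many $k$, Feige [8] gives a graph $H$ on $k$ vertices with $\vartheta(H)\ge k^{1-o(1)}\alpha(H)$. Apply (5.1), and scale the weights to integers so that each $V_v$ has total weight $D$. Replace every vertex of $G$ by as many nonadjacent copies as its weight. The result is a spanning subgraph of the graph obtained from $H$ by taking $D$ copies of each vertex. Deleting edges does not decrease $\vartheta$, so $\vartheta_w(G)\ge D\vartheta(H)$ by [11, (4.19) and (4.20)]. On the other hand, $\alpha_w(G)\le2D\alpha(H)$ and $\log n\le k^{1+o(1)}$. □

## 6. Estimating the weighted stability number

We begin with the upper bound, obtained by the usual grouping of weights.

**(6.1) Proposition.** *The weighted stability number of $\varepsilon$-bipartite graphs can be estimated in polynomial time within a factor $O(\log n)$.*

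**Proof.** Scale the largest weight to 1. For $0\le i\le q=\lceil\log n\rceil$, let $G_i$ be induced by the vertices of weight at least $2^{-i}$. Put $\beta=\max_i2^{-i}\alpha(G_i)$, so that $1\le\beta\le\alpha_w(G)$. A stable set has weight at most $\beta$ in $G_0$, at most $2\beta$ in each $V(G_i)\setminus V(G_{i-1})$, and at most 1 outside $G_q$. Thus $\alpha_w(G)\le(2q+2)\beta$. By (1.2), the numbers $\vartheta(G_i)$ determine $\beta$ within a factor 2. □

For the lower bound we need hard instances whose degree is slightly less than logarithmic. We use the following consequence of Chan's theorem [5]. Let $K\ge7$ be one less than a power of two, and put $\sigma=(K+2)/2^K$. Consider lists of constraints on Boolean variables, each involving at most $K$ variables and having at most $K+1$ satisfying assignments. It is $NP$-hard to distinguish between

- *good* lists, in which some assignment satisfies at least half of the constraints, and
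- *bad* lists, in which no assignment satisfies more than a fraction $\sigma$.

The next lemma combines the reduction of [9] with the sparsification method of [21] and [4]. It is not new, and we prove it in the form needed here.

**(6.2) Lemma.** *For every $0<\eta<1$ there are a $K$ and a randomized polynomial algorithm which turns a list of size $N$ into a number $T$ and a graph $H$ of maximum degree less than $k=(\log N)^{1-\eta/2+o(1)}$. With probability $1-o(1)$, a good list gives $\alpha(H)\ge T(\log N)^{1-\eta}$, and a bad list gives $\alpha(H)\le T$.*

**Proof.** Choose $K$ with $2K+4\le2^{\eta K/2}$, and put
$$t=\left\lfloor\frac{(1-\eta/2)\log\log N}{K}\right\rfloor,\qquad \delta=2^{-Kt},\qquad M=\lceil6N/\sigma^t\rceil .$$
Sample $M$ independent $t$-tuples of constraints. Form a graph $F$ with a vertex for each sample and each assignment of its variables that satisfies all its constraints. Join two vertices if they disagree on a variable. Then $|V(F)|\le M(K+1)^t$, and $\alpha(F)$ is the largest number of samples that can be satisfied together. By Chernoff's bound and a union bound over at most $2^N$ assignments, with probability $1-o(1)$ we have $\alpha(F)\ge M2^{-t-1}$ for a good list and $\alpha(F)\le2M\sigma^t$ for a bad list.

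For a variable $z$, let $A_z$ and $B_z$ be the sets of vertices assigning it 0 and 1, and let $n_z=|A_z|+|B_z|$. Put $\Lambda=\lceil3\delta^{-1}\ln(e/\delta)\rceil$. For each $z$, select each pair in $A_z\times B_z$ independently with probability $\min(1,\Lambda/n_z)$. Let $F'$ be the spanning subgraph of $F$ formed by the selected pairs.

Let $Y_z$ be the largest $s$ such that some $s$-subsets of $A_z$ and $B_z$ have no selected pair between them. If $n_z\le\Lambda$, then $Y_z=0$. Otherwise, for $s=\lceil\delta n_z\rceil$,
$$\Pr[Y_z\ge s]\le\binom{n_z}{s}^2e^{-\Lambda s^2/n_z}\le\big((e/\delta)^2e^{-\Lambda\delta}\big)^s\le\delta .$$
Hence $\mathbb EY_z\le2\delta n_z$. A stable set of $F'$ becomes stable in $F$ if we remove, for each $z$, the smaller of its intersections with $A_z$ and $B_z$. So $\alpha(F')\le\alpha(F)+\sum_zY_z$.

Each vertex lies in at most $Kt\Lambda$ selected pairs in expectation. Its degree therefore reaches $k=2Kt\Lambda$ with probability at most $e^{-Kt\Lambda/3}\le\delta$. Obtain $H$ from $F'$ by deleting all edges at such vertices. Then $\alpha(H)\ge\alpha(F)$. Since $\sum_zn_z\le Kt|V(F)|$,
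$$\mathbb E[\alpha(H)-\alpha(F)]\le(2Kt+1)\,\delta M(K+1)^t=(2Kt+1)\Big(\frac{K+1}{K+2}\Big)^tM\sigma^t=o(M\sigma^t).$$

Put $T=3M\sigma^t$. Markov's inequality gives the assertion for bad lists. For good lists and large $N$,
$$\frac{\alpha(H)}{T}\ge\frac{(2\sigma)^{-t}}{6}\ge\frac{2^{(1-\eta/2)Kt}}{6}\ge(\log N)^{1-\eta}.$$
Finally, $k=\Theta(t^22^{Kt})$ has the required order. □

**(6.3) Theorem.** *Fix $0<\varepsilon\le1/3$, and consider $\varepsilon$-bipartite graphs with integer weights between 1 and $n$.*

(a) *Unless $NP\subseteq BPP$, no polynomial algorithm estimates $\alpha_w(G)$ within $(\log n)^{1-\eta}$, for any fixed $0<\eta<1$.*

(b) *Unless $P=NP$, no polynomial algorithm estimates $\alpha_w(G)$ within a constant factor.*

**Proof.** (a) Apply (6.2) with $\eta/2$ in place of $\eta$, then (4.2) and (5.1). Since $k=(\log N)^{1-\eta/4+o(1)}$, we have $R^{2k}=2^{2k\ell^7}=N^{o(1)}$. So the construction takes polynomial time, and $\log n=O(\log N)$.

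As $k\to\infty$, the conclusions of (5.2) hold with probability $1-o(1)$. The graph $G$ is then $\varepsilon$-bipartite. With the weights of (5.1), we have $\alpha_w(G)\le2T$ for a bad list and $\alpha_w(G)\ge T(\log N)^{1-\eta/2}$ for a good list. For large $N$, an estimate within $(\log n)^{1-\eta}$ separates these cases. Scaling the weights to integers does not affect this.

(b) For every constant $C$ there is a constant $k$ such that estimating $\alpha(H)$ within $2C$ is $NP$-hard for graphs of maximum degree less than $k$ [1]. Increase $k$ until (4.2) and (5.2) apply, and fix suitable relations once and for all. Then (5.1) is a deterministic polynomial reduction to estimating $\alpha_w(G)$ within $C$. □

## 7. Conclusions

Assuming $FPT\ne W[1]$, Proposition (2.2) and Theorem (3.4) give a dichotomy for computable nondecreasing $g$: the stable set problem for $g$-perfect graphs is polynomial exactly when $g$ is bounded. Under the same assumption, the extension of [11] to circular-perfect graphs in [2] and [16] cannot include the stability number. Assuming $NP\not\subseteq BPP$, Proposition (6.1) and Theorem (6.3) determine the exponent of $\log n$ in the best polynomial time estimate of $\alpha_w$ for $\varepsilon$-bipartite graphs.

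Two questions remain. By (1.1), our lower bound applies to the class in which $\rho\le\alpha+g(\alpha)$ for all induced subgraphs, whenever $g$ is as in (3.4). For bounded $g$ this condition does not supply the cliques used in Section 2, and we have not settled even the case $\rho\le\alpha+1$. Also, the wires of Section 3 have exponentially growing lengths, so our argument does not show that the stable set problem for circular-perfect graphs is $NP$-hard. It leaves room for a quasi-polynomial algorithm.
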